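\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\nP}{n_{\mathrm{Pauli}}}
\newcommand{\nS}{n_{\mathrm{sep}}}
\allowdisplaybreaks

\title{Near-Optimal Certification of Typical Mixed States\\ with Pauli Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the copy complexity of certifying a typical mixed state with single-qubit measurements, at every amount of entropy. Let $\sigma$ be the $N$-qubit marginal of a Haar-random pure state on $N+M$ qubits, and fix a sufficiently small accuracy in trace distance. With probability $1-o(1)$ over $\sigma$, the complexity is $4^M$ for $M\le N/2$ and $2^{M+N/2}$ from there up to $M\approx0.896N$. It then follows an explicit curve that reaches $(2\cdot3^{3/8})^N\approx3.02^N$ at $M=N$, and jumps to $\sqrt{10}^N$ at $M=N+1$. These values are tight up to $2^{o(N)}$ factors, and up to $\mathrm{poly}(N)$ factors if $M>N$ or $M\le\gamma N$ for a constant $\gamma<1$. In particular, almost every mixed state in Lebesgue measure is exponentially easier to certify than the maximally mixed state. The upper bounds use non-adaptive Pauli basis measurements and assume nothing about the unknown state. The lower bounds hold for all adaptive separable single-copy measurements.
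\end{abstract}

\section{Introduction}
In \emph{state certification} one holds a description of an $N$-qubit target $\sigma$ and copies of an unknown state $\rho$, and must decide whether $\rho=\sigma$ or $\|\rho-\sigma\|_1\ge\eps$. If a copy may be measured in any basis, only the spectrum of $\sigma$ matters. At constant accuracy, a target with $r$ comparable nonzero eigenvalues needs about $r$ copies when copies are measured jointly~\cite{BOW19,OW25}, and about $r^{3/2}$ when they are measured one at a time~\cite{CLO22,CHLL22}.

With single-qubit measurements the eigenvectors matter too, and the two ends of the entropy scale look unrelated. Huang, Preskill and Soleimanifar~\cite{HPS24} certify almost every pure state from $\mathrm{poly}(N)$ copies. Acharya, Dharmavarapu, Liu and Yu~\cite{ADLY26} show that the maximally mixed state needs $\tilde\Theta(\sqrt{10}^N/\eps^2)$ copies. They ask what happens for other targets, and how the cost depends on the rank.

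We answer these questions for targets with generic eigenvectors. The cost is not a single power of the rank, and it does not tend to $\sqrt{10}^N$ as the rank approaches $2^N$. The maximally mixed state is hardest to test along Pauli operators of weight $9N/10$. For a target with a constant fraction of nearly vanishing eigenvalues, positivity of $\rho$ excludes these perturbations, and a lower weight sets the cost.

\subsection{Problem Setup}
Let $d=2^N$. A protocol must accept $\rho=\sigma$, and reject every $\rho$ with $\|\rho-\sigma\|_1\ge\eps$, each with probability at least $2/3$. The state $\rho$ may have any rank and may depend on $\sigma$. We count copies and do not restrict classical computation.

\paragraph{Non-adaptive Pauli.} Each copy is measured in a basis $P\in\{X,Y,Z\}^N$. The bases are drawn in advance, possibly using shared randomness. We write $\nP(\sigma,\eps)$ for the least number of copies that suffices.

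\paragraph{Adaptive separable.} Copies are measured in turn, each with a POVM whose elements are nonnegative combinations of projectors onto product vectors. The POVM may depend on all earlier outcomes. This includes single-qubit measurements with feedback inside a copy. The corresponding complexity satisfies $\nS\le\nP$.

\paragraph{Typical targets.} A \emph{typical state with spectrum} $\lambda_1\ge\dots\ge\lambda_d$ is $U\operatorname{diag}(\lambda)U^*$ with $U$ Haar-random. An \emph{induced state with $M$ environment qubits} is the marginal of a Haar-random pure state on $N+M$ qubits. For $M=N$ this is the normalized Lebesgue measure on all density matrices~\cite{ZS01}.

Throughout, $N$ is large and $2^{-N}\le\eps\le1$. ``With high probability'' (w.h.p.) means with probability $1-o(1)$ over the target. The symbols $\tO,\tilde\Omega,\tilde\Theta,\lesssim,\gtrsim$ hide a factor $N^C$. The constant $C$ is absolute, except that it may depend on $\gamma$ in statements that involve $\gamma$.

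\subsection{Results and Contributions}
Put $b_w=\binom Nw$ and $\ell_w=3^wb_w$, the number of Pauli operators of weight $w$. For $r\le d^\gamma$ with $\gamma<1$ fixed, define
\[
w(r)=\min\{w\ge N/2:\ \ell_w\ge r^2\},\qquad
\Gamma(r)=\min\{r^2,\,r\sqrt d\}\,\sqrt{d/b_{w(r)}}.
\]
Up to $\mathrm{poly}(N)$, $\Gamma(r)$ equals $r^2$ for $r\le\sqrt d$, equals $r\sqrt d$ for $\sqrt d\le r\le12^{N/4}$, and equals $d\,3^{w(r)/2}$ beyond that.

\begin{theorem}[Copy Complexity of Induced States]\label{thm:main}
There is an absolute $\eps_0>0$ such that the following holds for every fixed $\eps\in(0,\eps_0]$. Let $\sigma$ be an induced state with $M=M(N)$ environment qubits. W.h.p.\ both $\nP(\sigma,\eps)$ and $\nS(\sigma,\eps)$ are
\begin{enumerate}
\item $\tilde\Theta(\Gamma(2^M))$, if $M\le\gamma N$ for a fixed $\gamma<1$;
\item $(2\cdot3^{3/8})^{N+o(N)}$, if $M\le N$ and $N-M=o(N)$;
\item $\tilde\Theta(\sqrt{10}^N)$, if $M\ge N+1$.
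\end{enumerate}
\end{theorem}

Any sequence $M(N)$ has a subsequence in one of these cases, so the theorem determines the exponent for all $M$; see Table~\ref{tab}. The case $M=N$ deserves its own statement.

\begin{corollary}[Almost All Mixed States]
For fixed $\eps\in(0,\eps_0]$, all but an $o(1)$ fraction of $N$-qubit density matrices, in Lebesgue measure, have single-qubit certification complexity $(2\cdot3^{3/8})^{N+o(N)}$.
\end{corollary}

\begin{table}[h]
\centering
\def\arraystretch{1.4}
\begin{tabular}{|c|c|c|}\hline
Environment & Single-qubit (this paper) & Any single-copy measurement \cite{CLO22,CHLL22}\\\hline
$M\le N/2$ & $4^M$ & $2^{3M/2}$\\\hline
$N/2\le M\le\gamma_*N$ & $2^{M+N/2}$ & $2^{3M/2}$\\\hline
$\gamma_*N\le M\le N$ & $2^N3^{\omega N/2}$ & $2^{3M/2}$\\\hline
$M=N$ & $(2\cdot3^{3/8})^N\approx3.02^N$ & $\sqrt8^N$\\\hline
$M\ge N+1$ & $\sqrt{10}^N\approx3.16^N$ & $\sqrt8^N$\\\hline
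\end{tabular}
\caption{Copies needed for induced states at fixed small accuracy, up to $2^{o(N)}$. Here $\gamma_*=\frac14\log_212\approx0.896$, and $\omega\in[\frac12,\frac34]$ solves $h(\omega)+\omega\log_23=2M/N$, with $h$ the binary entropy.}\label{tab}
\end{table}

Theorem~\ref{thm:main} follows from bounds for prescribed spectra.

\begin{theorem}[Pauli Certification of Typical States]\label{thm:ub}
Let $\sigma$ be a typical state with spectrum $\lambda$. W.h.p.:
\begin{enumerate}
\item[(a)] For every $\lambda$, $\nP=\tO(\sqrt{10}^N/\eps^2)$.
\item[(b)] If the rank is at most $r\le d^\gamma$, with $\gamma<1$ fixed, then $\nP=\tO\big(\Gamma(r)(\eps^{-2}+r^{-0.003}\eps^{-4})\big)$.
\item[(c)] Suppose $d\sum_i\lambda_i^2\le2^{o(N)}$ and $\eps\ge2^{-o(N)}$. Suppose also that for some $\alpha\ge2^{-o(N)}$ the $\alpha d$ smallest eigenvalues sum to at most $\alpha^2\eps/5$. Then $\nP\le(2\cdot3^{3/8})^{N+o(N)}$.
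\end{enumerate}
\end{theorem}

\begin{theorem}[Adaptive Separable Lower Bounds]\label{thm:lb}
Let $\sigma$ be a typical state with spectrum $\lambda$, and let $\eps\le c\mu$ for a small absolute constant $c$.
\begin{enumerate}
\item[(a)] Suppose $N^3\le r\le d/16$ and $\lambda_r\ge\mu/r$. Let $u\ge1$ satisfy $\sum_{v<u}\ell_v\le r^2/4$, and put $b_{\ge u}=\sum_{v\ge u}b_v$. W.h.p.
\[
\nS=\tilde\Omega\Big(\mu\,\eps^{-2}\min\{r^2,r\sqrt d\}\sqrt{d/b_{\ge u}}\Big).
\]
In particular $\nS=\tilde\Omega(\mu\,\Gamma(r)/\eps^2)$ if also $r\le d^\gamma$ with $\gamma<1$ fixed.
\item[(b)] If $\lambda_d\ge\mu/d$, then $\nS=\tilde\Omega(\mu\sqrt{10}^N/\eps^2)$ for every eigenbasis.
\end{enumerate}
\end{theorem}

For example, a random normalized projector of rank $N^3\le r\le d^\gamma$ has complexity $\tilde\Theta(\Gamma(r)/\eps^2)$ whenever $r^{-0.001}\le\eps\le c$. Part (a) of Theorem~\ref{thm:ub} and part (b) of Theorem~\ref{thm:lb} are direct extensions of~\cite{ADLY26}; the work lies in the other parts.

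\subsection{Related Work}
\paragraph{Mixedness testing.} The closest work is~\cite{ADLY26}. We take from it the separation of Pauli coefficients by weight, the Krawtchouk statistic, and the use of Levin's work investment~\cite{Lev85} over bases. The form of our lower bound, a geometric mean of an operator norm and a trace, also comes from there and from~\cite{ACLST22}. Perturbations of high weight were used for tomography in~\cite{ADLY25}.

\paragraph{Pure targets and subspaces.} Following~\cite{HPS24}, typical pure states were shown to be certifiable from constantly many copies~\cite{CLSW26,CLS26}, and the dependence on the tolerance was found in~\cite{CB26}. Every pure state can be certified efficiently with adaptive single-qubit measurements~\cite{GHO25}. Subspace verification for error-correcting codes is studied in~\cite{CZZMZ24}. Our support test is a block version of the shadow overlap of~\cite{HPS24}.

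\paragraph{Marginals and low-rank recovery.} Counting low-weight Pauli operators against free parameters goes back to Linden and Wootters~\cite{LW02}. The comparison with $r^2$ appears in~\cite{QQCCC26} as an obstruction to determining a state from its marginals. Our witnesses play the role of dual certificates in low-rank recovery~\cite{Gro11}. Here, however, the measured operators are fixed, the subspace is random, and the number of operators can be far below $rd$.

\section{Technical Overview}
\subsection{Where a Perturbation Can Hide}
Perturbations inside the support of a rank-$r$ target have $r^2$ degrees of freedom. They can therefore be chosen to vanish on all Pauli operators below the weight $w$ at which $\ell_w\approx r^2$. A product measurement has only $b_w$ parities of weight $w$. This becomes a real restriction once $w>N/2$, that is, once $r>12^{N/4}$. It gives the factor $\sqrt{d/b_w}$ in $\Gamma$.

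\subsection{Witnesses for Every Perturbation}
For the upper bound we show that this is the best an adversary can do, even with a state that leaks out of the support. Write the support as the range of a Gaussian matrix $G$. For a fixed $r\times r$ matrix $A$, the rescaled weight-$w$ part of $GAG^*$ is a bounded observable that acts almost like $A$ on the support. Its failure probability is too large for a union bound over $A$. So we build the observable from a nearby matrix $G_0$, which depends on $A$ and is supplied by Gaussian isoperimetry. The resulting error is concentrated on few directions, and a recursion on Ky Fan norms removes it. The tester never constructs these witnesses; they only prove that it rejects.

\subsection{Why $2\cdot3^{3/8}$?}
Detecting a perturbation of weight $w\ge N/2$ costs about $3^w\sqrt{b_w}$, which peaks at $w=9N/10$. But almost all Pauli operators have weight near $3N/4$, and those of larger weight span an exponentially small fraction of the matrix space. Every sufficiently flat matrix in this span has a sizeable negative part on a random subspace. It therefore cannot be added to a target that nearly vanishes on that subspace. The largest weight available to the adversary is thus $3N/4$, where $3^w\sqrt{b_w}\approx(2\cdot3^{3/8})^N$. An induced state with $M=N+1$ has no small eigenvalues, which explains the jump.

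\section{Preliminaries}
\subsection{Pauli weights}
We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Hilbert--Schmidt and trace norms, and $|Q|$ for the weight of a Pauli operator $Q$. The orthogonal projection onto weight $w$ is
\[
\cP_w(X)=\frac1d\sum_{|Q|=w}\Tr(QX)\,Q,
\]
and $\cP_{\le w},\cP_{\ge w}$ and so on have the obvious meaning. Every product unit vector $x$ satisfies $\|\cP_w(xx^*)\|_2^2=b_w/d$. Let $\cX$ be the set of the $6^N$ vectors in the Pauli bases. For a basis $P$ and $S\subseteq[N]$, the Pauli operator $P^S$ agrees with $P$ on $S$ and is the identity elsewhere. The parity $\chi_S$ of the outcome in basis $P$ has mean $\Tr(P^S\rho)$.

Hoeffding's inequality gives
\begin{equation}\label{eq:hoeff}
\sum_{|v-3N/4|\ge t}\ell_v\le2d^2e^{-2t^2/N}.
\end{equation}
If $r\le d^\gamma$, Stirling's formula gives $w(r)\le(3/4-c_\gamma)N$ for some $c_\gamma>0$. Up to and near this weight, $\ell_v/\ell_{v-1}=3(N-v+1)/v\ge1+c_\gamma$ and $b_{v-1}/b_v\le4$. Shifting $w(r)$ by $O_\gamma(\log N)$ therefore changes $\ell_w$ by any desired power of $N$, at the cost of a $\mathrm{poly}(N)$ factor in $b_w$.

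\subsection{Random matrices}
Throughout, $G$ is a $d\times r$ matrix of independent complex Gaussians of variance $1/d$, and $\Pi$ projects onto its range. This range is Haar-random. For a typical state we couple $G$ to $U$ so that the range is spanned by the top $r$ eigenvectors. We use the following standard facts~\cite{AS17,Jan97,Tro15}.
\begin{enumerate}
\item[(F1)] For $r\le d$, $\|G\|\le3$ except with probability $e^{-cd}$. For $r\le d/2$ and fixed $t>0$, all singular values lie within $\sqrt{r/d}+t$ of $1$, except with probability $2e^{-c_td}$. We call $G$ \emph{well conditioned} if they lie in $[1/2,2]$.
\item[(F2)] A function of $G$, or of a Haar-random $d\times d$ unitary, that is $L$-Lipschitz for $\|\cdot\|_2$ deviates from its mean by more than $t$ with probability at most $2e^{-cdt^2/L^2}$. If a set of matrices has probability at least $1/2$, then $G$ is farther than $t$ from it with probability at most $e^{-dt^2}$.
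\item[(F3)] A Gaussian polynomial $f$ of degree $k\le4$ satisfies $\Pr[|f|>t(\E|f|^2)^{1/2}]\le Ce^{-ct^{2/k}}$.
\item[(F4)] Let $Y=\sum_ig_iC_i$ be a Gaussian series, $D$ a bound on its dimensions and number of terms, and $\varsigma^2=\max\{\|\sum C_i^*C_i\|,\|\sum C_iC_i^*\|\}$. Then $\E\|Y\|\le C\varsigma\sqrt{\log D}$. Also $\E\|Y\|\le C(\varsigma+v\log^{3/2}D)$, where $v^2$ is the norm of the covariance matrix of the entries~\cite{BBvH23}. For a decoupled chaos $Y=\sum_{ij}g_ig'_jC_{ij}$, $\E\|Y\|$ is at most $C\log D$ times the largest norm of the four matrices obtained by attaching each of $i,j$ to the row or to the column index of $C_{ij}$~\cite[Theorem 2.4]{BLNvH24}.
\item[(F5)] Let $q$ be a sesquilinear map into a normed space, $G'$ an independent copy of $G$, and $p\ge1$. The $L^p$ norm of $q(G,G)-\E q(G,G)$ is at most twice that of $q(G,G')$. (Subtract $q(G',G')$, apply Jensen's inequality, and rotate the pair $(G,G')$ by $45^\circ$.)
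\end{enumerate}

\subsection{A two-sample statistic}
Let $Y$ be a random vector with covariance $\Sigma$, and let $y_0$ be fixed. Let $\bar Y,\bar Y'$ be the averages of two independent batches of $m$ samples. Put $\theta=\|\E Y-y_0\|^2$ and $\kappa=\|\Sigma\|_2/m$. Expanding the square shows that
\begin{equation}\label{eq:Z}
Z=\langle\bar Y-y_0,\bar Y'-y_0\rangle\quad\text{has}\quad\E Z=\theta,\quad\operatorname{Var}Z\le\kappa^2+2\kappa\theta .
\end{equation}
Consider the test $Z>10\kappa_0$. By Chebyshev's inequality, it fires with probability at most $0.01$ if $\theta=0$ and $\kappa\le\kappa_0$. It fires with probability at least $0.97$ if $\theta\ge100\max\{\kappa,\kappa_0\}$. Finally, $\|\Sigma\|_2^2\le\|\E YY^T\|_2^2=\E\langle Y,Y'\rangle^2$ for an independent copy $Y'$.

\section{Algorithms for Pauli Certification}\label{sec:ub}
Write $\Delta=\rho-\sigma$. Each test below has error at most $0.1$, so two of them can be run together.

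\subsection{A Centered Krawtchouk Tester}
Call $\sigma$ \emph{spread} if $x^*\sigma x\le N^2/d$ for all $x\in\cX$. A typical state of any spectrum is spread w.h.p. Indeed, $\E\exp(d|x^*u|^2/2)\le2$ for a Haar-random unit vector $u$. By convexity $\E\exp(d\,x^*\sigma x/2)\le2$, and a union bound over $\cX$ applies.

\paragraph{The tester with budget $n$.} For each $i=0,\dots,\lfloor\log_2n\rfloor$, draw $10\cdot2^i$ uniformly random Pauli bases and set $m=\lceil n2^{-i}\rceil$. For each basis $P$ and each $v\in[N]$, compute the statistic~\eqref{eq:Z} for
\[
Y=(\chi_S)_{|S|=v},\qquad y_0=(\Tr P^S\sigma)_{|S|=v}.
\]
Repeat $O(\log nN)$ times, and reject if any median exceeds $10\kappa_0$, where $\kappa_0=N\sqrt{2b_v}/m$. The tester uses $O(n\log^2nN)$ copies.

Call a Hermitian $W$ in the range of $\cP_w$ a \emph{normalized witness} if $3^w|x^*Wx|\le1$ for all $x\in\cX$. Let $\nu_w(\Delta)$ be the maximum of $|\Tr W\Delta|$ over normalized witnesses.

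\begin{proposition}\label{prop:tester}
Let $\sigma$ be spread and $d^{-O(1)}\le t\le1$. The tester accepts $\sigma$ with probability at least $0.9$. With the same probability it rejects
\begin{enumerate}
\item[(a)] every $\rho$ with $\nu_w(\Delta)\ge t$, using $\tO(\sqrt{b_w}/t^2+\sqrt d/t)$ copies;
\item[(b)] every $\rho$ with $d\|\cP_{\le w}\Delta\|_2^2\ge t^2$, where $w\ge N/2$, using $\tO(t^{-2}\max_{u\le w}3^u\sqrt{b_u})$ copies.
\end{enumerate}
\end{proposition}
\begin{proof}
Put $\theta_{P,v}=\sum_{|S|=v}(\Tr P^S\Delta)^2$ and $D_P=\sum_v\theta_{P,v}$. By spreadness and Parseval's identity, $\sum_S(\Tr P^S\sigma)^2\le N^2$. The matrix $\E YY^T$ has entries $\Tr(P^{S\triangle S'}\rho)$, so
\[
\|\Sigma\|_2^2\le b_v\sum_S(\Tr P^S\rho)^2\le2b_v(N^2+D_P).
\]
If $\rho=\sigma$, a union bound over the medians shows that the tester accepts. Otherwise, a sampled basis $P$ causes rejection with probability at least $0.97$ whenever
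\[
m\ge m_P:=\max\Big\{1,\ \min_v\frac{100\sqrt{2b_v(N^2+D_P)}}{\theta_{P,v}}\Big\}.
\]
If $\Pr_P[m_P\le n2^{-i}]<2^{-i}$ for all $i$, a dyadic decomposition gives $\E_P[1/m_P]\le(2\log_2n+3)/n$. So for a budget $n=\tO(1/\E_P[1/m_P])$ the opposite inequality holds at some level $i$. That level samples a rejecting basis with probability at least $1-e^{-10}$. It remains to bound $\E_P[1/m_P]$ from below.

Call $P$ \emph{heavy} if $D_P\ge N^2$, and \emph{light} otherwise. A light basis has $1/m_P\gtrsim\theta_{P,v}/\sqrt{b_v}$ for every $v$. A heavy basis has $m_P\lesssim\sqrt{b_v}$ for any $v$ with $\theta_{P,v}\ge D_P/2N$. In particular it has $m_P\lesssim\sqrt d$.

(a) Let $W$ attain $\nu_w(\Delta)$. On the outcomes of basis $P$, the function $f_P(x)=3^wx^*Wx$ is bounded by $1$ and homogeneous of degree $w$. Its means under $\rho$ and $\sigma$ thus differ by at most $\min\{2,\sqrt{\theta_{P,w}}\}$. A Pauli operator of weight $w$ is of the form $P^S$ with probability $3^{-w}$, so this difference averages over $P$ to $\Tr W\Delta$. Hence either $\Pr[P\text{ heavy}]\ge t/4$, or $\E_P[\theta_{P,w}1_{\mathrm{light}}]\ge t^2/4$. Therefore $\E_P[1/m_P]\gtrsim\min\{t/\sqrt d,\,t^2/\sqrt{b_w}\}$.

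(b) Let $a_v=d\|\cP_v\Delta\|_2^2$. Let $u\le w$ be the least weight with $a_u\ge t^2/N$, and put $u'=\max\{u,\lceil N/2\rceil\}$. The weights below $u$ contribute at most $1$ to any $D_P$. A heavy basis therefore has $\theta_{P,v}\ge D_P/2N$ for some $v\ge u$, and $b_v\le b_{u'}$ for such $v$. So every basis satisfies $1/m_P\gtrsim\min\{1,\theta_{P,u}\}/\sqrt{b_{u'}}$. Since $\theta_{P,u}\le a_u$ and $\E_P\theta_{P,u}=3^{-u}a_u$,
\[
\E_P\min\{1,\theta_{P,u}\}\ge3^{-u}\min\{1,a_u\}\ge3^{-u'}t^2/N.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}(a)]
Use part (b) with $w=N$. We have $d\|\Delta\|_2^2\ge\|\Delta\|_1^2\ge\eps^2$ and $\sum_u9^ub_u=10^N$.
\end{proof}

\subsection{Testing the Support}
Put $a=\log_2(5/2)<1.322$. The \emph{leakage} of $\rho$ is $\eta(\rho)=\Tr\rho(I-\Pi)$.

\begin{lemma}\label{lem:leak}
Let $r\le d^\gamma$. W.h.p., for every $\eta>0$, non-adaptive Pauli measurements distinguish $\eta(\rho)=0$ from $\eta(\rho)\ge\eta$ using $\tO(r^a/\eta^2)$ copies.
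\end{lemma}
\begin{proof}
Choose $D=2^m\in[N^2r,2N^2r]$. Index the first $N-m$ qubits by $z\in\{0,1\}^{N-m}$, and split $\sqrt{d/D}\,G$ into $D\times r$ blocks $G_z$. By (F1), all blocks are well conditioned w.h.p. For a hypercube edge $e=\{z,z'\}$, let $I_e$ project onto the two corresponding blocks of $\mathbb C^d$. Let $\Pi_e\preceq I_e$ project onto the range of $G_z$ stacked on $G_{z'}$. Set
\[
H=\frac1{N-m}\sum_e(I_e-\Pi_e),\qquad\text{so that }H\Pi=0.
\]

We claim that $H\succeq(I-\Pi)/18N$. For a vector $\phi=(\phi_z)$, let
\[
E_e=\phi^*(I_e-\Pi_e)\phi=\min_y\big(\|\phi_z-G_zy\|^2+\|\phi_{z'}-G_{z'}y\|^2\big),
\]
and let $y_z=G_z^+\phi_z$ be the least-squares solution in block $z$. Then $\|\phi_z-G_zy_z\|^2\le E_e$ for each $e\ni z$. Since $\|G_z^+\|\le2$, we also have $\|y_z-y_{z'}\|^2\le8E_e$. Let $\bar y$ be the average of the $y_z$. The Poincar\'e inequality on the hypercube gives $\sum_z\|y_z-\bar y\|^2\le4\sum_eE_e$. Thus
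\[
\|(I-\Pi)\phi\|^2\le\sum_z\big(\|\phi_z-G_zy_z\|^2+4\|y_z-\bar y\|^2\big)\le18\sum_eE_e,
\]
which proves the claim.

To estimate $\Tr H\rho$, choose one index qubit at random. Measure the other index qubits in the $Z$ basis, which selects an edge $e$. Measure the remaining $m+1$ qubits in a random Pauli basis, with outcome $\bigotimes_jx_j$. Form the classical shadow $\hat x=\bigotimes_j(3x_jx_j^*-I)$~\cite{HKP20}. Then $1-\Tr\Pi_e\hat x$ has mean $\Tr H\rho$.

Here $\Tr\hat x=1$, $\|\hat x\|_2^2=5^{m+1}$, and $\Pi_e$ is Haar-random in dimension $2D$. By (F2) and a union bound over $2^{O(N)}$ outcomes, w.h.p.\ the estimator is always at most $2+N(5/2)^{(m+1)/2}\lesssim r^{a/2}$ in absolute value. Hoeffding's inequality finishes the proof.
\end{proof}

\subsection{Witnesses of a Single Weight}
Fix $w\ge1$, and write $\ell=\ell_w$, $T=(d^2/\ell)\cP_w$ and $K_k=1+\sqrt{kd/\ell}$. For $k\le r$, let $\cN_k$ be a $d^{-2}$-net, in operator norm, of the Hermitian $r\times r$ matrices with norm at most $1$ and rank at most $k$. We may take it inside this set, with $|\cN_k|\le e^{CNkr}$. The next lemma is proved in Appendix~\ref{app:wit}.

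\begin{lemma}[Uniform Witnesses]\label{lem:wit}
Let $r\le d$. W.h.p., for every $k\le r$ and $A\in\cN_k$ there is a matrix $G_0$ with $\|G-G_0\|_2\le N\sqrt{kr/d}$ such that $W=T(G_0AG_0^*)$ satisfies:
\begin{enumerate}
\item[(i)] $\|W\|\lesssim K_k$;
\item[(ii)] $3^w|x^*Wx|\lesssim\sqrt{kd/b_w}$ for all $x\in\cX$;
\item[(iii)] $G^*WG=A+E_1+E_2$, where $\|E_1\|\lesssim K_k\sqrt{r/d}$, $\|E_2\|\lesssim K_k$ and $\|E_2\|_2\lesssim K_k\sqrt{kr/d}$.
\end{enumerate}
Moreover, both $G$ and $G_0$ have norm at most $3$ and satisfy
\begin{equation}\label{eq:tangent}
\|\cP_w(BG^*)\|_2\lesssim d^{-1}\sqrt{rd+\ell}\;\|B\|_2\qquad\text{for all }B\in\mathbb C^{d\times r}.
\end{equation}
All hidden exponents are absolute.
\end{lemma}

The following inequality is the main step. It shows that one Pauli weight and the leakage together control the trace distance.

\begin{proposition}\label{prop:struct}
For each $\gamma<1$ there is $C_\gamma$ such that the following holds w.h.p.\ if $r\le d^\gamma$ and $\ell_w\ge\max\{d,N^{C_\gamma}r^2\}$. For every state $\sigma$ supported on the range of $\Pi$, and every state $\rho$,
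\[
\|\Delta\|_1\lesssim\sqrt{rd/b_w}\;\nu_w(\Delta)+\sqrt{\max\{1,rd/\ell_w\}\,\eta(\rho)}.
\]
\end{proposition}
\begin{proof}
Write $\Delta=GXG^*+L$, where $GXG^*=\Pi\Delta\Pi$ and $L=\rho-\Pi\rho\Pi$. By Cauchy--Schwarz, $\|L\|_1\le3\sqrt{\eta(\rho)}$. Also $\|\Delta\|_1\le9\|X\|_1+\|L\|_1$.

Let $s_1\ge\dots\ge s_r$ be the singular values of $X$, and let $a_k=s_1+\dots+s_k$, with $a_0=0$. Define
\[
k_0=\min\{r,\ell/d\},\quad\phi(k)=\max\{1,\sqrt{k/k_0}\},\quad c_k=a_k/\phi(k),\quad c_*=\max_kc_k.
\]
Then $K_k\le2\phi(k)$ and $\sqrt k\le\phi(k)\sqrt{k_0}$. Put $\beta=\sqrt{k_0d/b_w}\,\nu_w(\Delta)+\|L\|_1$.

Fix $k$. Choose $A\in\cN_k$ closest to the sign of $X$ on its $k$ leading eigenvectors, so that $\Tr AX\ge a_k-d^{-2}\|X\|_1$. Let $W$ be given by Lemma~\ref{lem:wit}. Then
\[
\Tr AX=\Tr W\Delta-\Tr WL-\Tr E_1X-\Tr E_2X.
\]
In the last term, split $X$ into its $j$ leading eigenvalues and the rest. Applying (i)--(iii) and dividing by $\phi(k)$ gives, for every $j$,
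\begin{equation}\label{eq:rec}
c_k\lesssim\beta+\sqrt{r/d}\,\|X\|_1+a_j+\sqrt{kr/d}\,\Big(\sum_{i>j}s_i^2\Big)^{1/2}.
\end{equation}

Take $j=\lfloor\min\{k_0,k\sqrt{r/d}\}\rfloor$, so that $a_j=c_j$. Let $\vartheta=\max\{r/\sqrt\ell,(r/d)^{1/4}\}$. Then
\[
\frac{r^2}{dk_0}\le\vartheta^2\qquad\text{and}\qquad\frac{kr}{d(j+1)}\le\vartheta^2 .
\]
Since $\|X\|_1\le\sqrt{r/k_0}\,c_*$, the second term of~\eqref{eq:rec} is at most $\vartheta c_*$. Since $s_i\le a_i/i\le c_*\phi(i)/i$,
\[
\sum_{i>j}s_i^2\le c_*^2\sum_{j<i\le r}\Big(\frac1{i^2}+\frac1{ik_0}\Big)\le c_*^2\Big(\frac2{j+1}+\frac N{k_0}\Big).
\]
So the last term of~\eqref{eq:rec} is at most $2\sqrt N\vartheta c_*$. We obtain
\[
c_k\le\Lambda(\beta+c_j+\vartheta c_*),\qquad j\le k\sqrt{r/d},
\]
where $\Lambda=N^C$ with $C$ absolute.

After $h=\lceil2/(1-\gamma)\rceil$ iterations the index reaches $0$. Hence $c_*\le h\Lambda^h(\beta+\vartheta c_*)$. For $C_\gamma$ large enough, $h\Lambda^h\vartheta\le1/2$, and so $c_*\le2h\Lambda^h\beta$. Finally $\|X\|_1\le\sqrt{r/k_0}\,c_*$ and $r/k_0=\max\{1,rd/\ell\}$.
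\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}(b)]
Appendix~\ref{app:low} treats $r\le\sqrt d/N^{C_1}$, for an absolute constant $C_1$. Assume that $r$ is larger, so that $r\sqrt d\lesssim r^2$.

Choose $w=w(r)+O_\gamma(\log N)$ with $\ell_w\ge N^{C_\gamma}r^2$ and $b_w\gtrsim b_{w(r)}$. By Proposition~\ref{prop:struct}, $\|\Delta\|_1\ge\eps$ implies
\[
\nu_w(\Delta)\gtrsim\eps\sqrt{b_w/(rd)}\qquad\text{or}\qquad\eta(\rho)\gtrsim\eps^2/\max\{1,rd/\ell_w\}.
\]
Run the tests of Proposition~\ref{prop:tester}(a) and Lemma~\ref{lem:leak} at these thresholds. The first uses $\tO(rd/(\sqrt{b_w}\,\eps^2))=\tO(\Gamma(r)/\eps^2)$ copies. The second uses $\tO(r^a\max\{1,rd/\ell_w\}^2/\eps^4)$ copies.

To compare the latter with $\Gamma(r)\gtrsim r\sqrt d$, put $r_1=12^{N/4}$. Then $\ell_w\gtrsim\max\{r,r_1\}^2$, so
\[
\frac{r^a}{r\sqrt d}\le d^{-0.17},\qquad
\frac{r^a(rd/\ell_w)^2}{r\sqrt d}\lesssim\frac{r^{a+1}d^{3/2}}{\max\{r,r_1\}^4}\le r_1^{a-3}d^{3/2}\le d^{-0.003}.
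\]
The last step holds because $(3-a)\cdot\frac14\log_212>1.678\cdot0.8962>1.503$.
\end{proof}

\subsection{Targets of Nearly Full Entropy}
We first record a Plotkin-type bound. It expresses the nonnegativity of a quantum weight enumerator~\cite{SL97}.

\begin{lemma}\label{lem:plotkin}
For every state $\rho$ and every integer $w\ge3N/4$, $\|\cP_{>w}\rho\|_2^2\le N\|\cP_{\le w}\rho\|_2^2$.
\end{lemma}
\begin{proof}
Sum $\Tr(\rho R\rho R)\ge0$ over the $3N$ Pauli operators $R$ of weight one. This gives $\sum_Q(3N-4|Q|)(\Tr Q\rho)^2\ge0$. The coefficient is at most $3N$ for all $Q$, and at most $-4$ when $|Q|>w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}(c)]
Put $B=d\Tr\sigma^2\ge1$, $R=3\sqrt{NB}$ and $\xi=\alpha^2\eps/100$, so that $R/\xi=2^{o(N)}$. Let $\mathcal H$ be the space of Hermitian matrices in the range of $\cP_{>w}$. By~\eqref{eq:hoeff}, we can choose $3N/4\le w\le3N/4+o(N)$ with $\dim\mathcal H\le d^2(\xi/R)^3/N$.

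Let $\Pi_0$ project onto the eigenvectors of the $k=\alpha d$ smallest eigenvalues. It is Haar-random. Let $F(W)$ be the trace of the negative part of $\Pi_0W\Pi_0$, that is,
\[
F(W)=\tfrac12\big(\|\Pi_0W\Pi_0\|_1-\Tr\Pi_0W\big).
\]
Fix $W\in\mathcal H$, which is traceless, and let $S$ be its sign. Averaging $\Pi_0\otimes\Pi_0$ gives
\[
2\,\E F(W)\ge\E\Tr(\Pi_0W\Pi_0S)=\frac{k(kd-1)}{d(d^2-1)}\|W\|_1\ge\frac{\alpha^2}2\|W\|_1 .
\]
As a function of the eigenbasis $U$, $F(W)$ is $2\|W\|_2$-Lipschitz. If $\|W\|_2\le R/\sqrt d$, then (F2) shows that $F(W)\ge\E F(W)-\xi$ except with probability $2e^{-cd^2\xi^2/R^2}$.

This ball in $\mathcal H$ has a $\xi/\sqrt d$-net of size $(3R/\xi)^{\dim\mathcal H}=\exp(o(d^2\xi^2/R^2))$. Passing to the net changes $\|W\|_1$ and $F(W)$ by at most $\xi$. Hence, w.h.p.,
\begin{equation}\label{eq:neg}
F(W)\ge\tfrac{\alpha^2}4(\|W\|_1-\xi)-2\xi\qquad\text{for all }W\in\mathcal H\text{ with }\|W\|_2\le R/\sqrt d .
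\end{equation}

Now suppose that $\|\Delta\|_1\ge\eps$ and $\|\cP_{\le w}\Delta\|_2\le\xi/\sqrt d$. Put $W=\cP_{>w}\Delta$. Then $\|\Delta-W\|_1\le\xi$ and $\|\cP_{\le w}\rho\|_2\le2\sqrt{B/d}$. By Lemma~\ref{lem:plotkin},
\[
\|W\|_2\le\|\cP_{>w}\rho\|_2+\|\sigma\|_2\le R/\sqrt d.
\]
So~\eqref{eq:neg} gives $F(W)\ge0.22\,\alpha^2\eps$. On the other hand $\Delta\succeq-\sigma$, so $F(W)\le\Tr\Pi_0\sigma+\xi\le0.21\,\alpha^2\eps$. This is a contradiction.

Thus every $\eps$-far state has $d\|\cP_{\le w}\Delta\|_2^2\ge\xi^2$. Apply Proposition~\ref{prop:tester}(b). The sequence $3^u\sqrt{b_u}$ increases up to about $u=9N/10$, and at $u=w$ it equals $(2\cdot3^{3/8})^{N+o(N)}$.
\end{proof}

\section{Certification Lower Bounds}
Refining a measurement can only help the tester. We may therefore assume that each POVM has elements $d\,m_xxx^*$, where the $x$ are product unit vectors, $m$ is a probability distribution, and $\sum_xm_xxx^*=I/d$. We write sums over outcomes; continuous outcomes are treated identically.

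\subsection{A Framework with Log-concave Priors}
Let $V$ be a Euclidean space, and let $A\mapsto\Delta_A$ be a linear map from $V$ to traceless Hermitian matrices. The Fisher information of a measurement is the quadratic form
\[
\langle A,JA\rangle=\sum_xd\,m_x\frac{(x^*\Delta_Ax)^2}{x^*\sigma x}.
\]

\begin{lemma}\label{lem:frame}
Let $\mathcal K\subseteq V$ be a symmetric convex body on which $-\sigma/2\preceq\Delta_A\preceq\sigma/2$. Suppose that a Gaussian $A\sim N(0,\tau^2I_V)$ satisfies both $A\in\mathcal K$ and $\|\Delta_A\|_1\ge\eps$ with probability at least $0.9$. If every separable measurement has $\|J\|\le j_0$ and $\Tr J\le j_1$, then $\nS\ge c/(\tau^2\sqrt{j_0j_1})$.
\end{lemma}
\begin{proof}
Draw $A$ from the Gaussian conditioned on $\mathcal K$, and give the tester $\sigma+\Delta_A$. Condition on the tester's internal randomness. In any round, outcome $x$ has probability $q_x(1+\langle A,u_x\rangle)$, where $q$ is the outcome distribution under $\sigma$. Here $|\langle A,u_x\rangle|\le1/2$ on $\mathcal K$, and $J=\sum_xq_xu_xu_x^T$.

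The likelihood is a product of positive affine functions, so it is log-concave. By the Brascamp--Lieb inequality~\cite{BL76}, the posterior covariance after $t$ rounds satisfies $\Sigma_t\preceq\tau^2I$. The posterior mean $\bar A_t$ is a martingale with $\bar A_0=0$. Given the past, the next outcome is $x$ with probability $q_x(1+\langle\bar A_t,u_x\rangle)$, and then
\[
\bar A_{t+1}-\bar A_t=\frac{\Sigma_tu_x}{1+\langle\bar A_t,u_x\rangle}.
\]
The conditional second moment of this increment is at most $2\tau^4\Tr J$. Hence $\E\|\bar A_t\|^2\le2t\tau^4j_1$.

The $\chi^2$-divergence of the next outcome from $q$ is $\langle\bar A_t,J\bar A_t\rangle\le j_0\|\bar A_t\|^2$. By the chain rule, the KL divergence of the whole transcript from its law under $\sigma$ is at most $n^2\tau^4j_0j_1$. A correct tester rejects with probability at least $0.6$ here and at most $1/3$ under $\sigma$. By Pinsker's inequality the divergence is at least a constant.
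\end{proof}

\subsection{Product Measurements on a Random Subspace}
Put $f_A(x)=d\,x^*GAG^*x$.

\begin{lemma}\label{lem:fisher}
Let $N^3\le r\le d/16$. W.h.p.\ the following hold for all product unit vectors $x$, all $u\ge1$, all separable measurements, and all traceless Hermitian $A$:
\begin{enumerate}
\item[(a)] $\|G^*x\|^2\ge r/4d$;
\item[(b)] $\|d\,G^*\cP_{\ge u}(xx^*)G\|_2^2\lesssim r^2b_{\ge u}/d$;
\item[(c)] $\sum_xm_xf_A(x)^2\lesssim(1+r^2/d)\|A\|_2^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
The product unit vectors have a $d^{-10}$-net of size $e^{CN^2}$. Since $\|G\|\le3$, rounding to this net has a negligible effect below. Part (a) follows from the $e^{-cr}$ lower tail of a $\chi^2$ variable and a union bound.

For a fixed Hermitian $B$ and $p\ge2$, we claim that with probability at least $1-e^{-p}$,
\begin{equation}\label{eq:quad}
\|d\,G^*BG-(\Tr B)I\|_2\le C\big((r+\sqrt p)\|B\|_2+p\|B\|\big).
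\end{equation}
By (F5) it suffices to bound the $L^p$ norm of $\|Y^*BY'\|_2$, for independent standard Gaussian $d\times r$ matrices $Y,Y'$. Given $Y'$, Gaussian concentration bounds this by $\sqrt r\|BY'\|_2+C\sqrt p\|BY'\|$. The $L^p$ norms of $\|BY'\|_2$ and $\|BY'\|$ are at most $\sqrt r\|B\|_2+C\sqrt p\|B\|$ and $C(\|B\|_2+(\sqrt r+\sqrt p)\|B\|)$, respectively. Markov's inequality gives~\eqref{eq:quad}.

For (b), take $B=\cP_{\ge u}(xx^*)$ and $p=CN^2$. This $B$ is traceless, and $\|B\|_2^2=b_{\ge u}/d$.

For (c) we sample a level set, as in Maurey's empirical method. Apply~\eqref{eq:quad} with $p=CkN^2$ to all $k$-tuples from the net, for all $k\le d$. W.h.p., every sum $B=\sum_{i\le k}x_ix_i^*$ of product projectors with $\|B\|\le CN$ then satisfies
\[
\|d\,G^*BG-kI\|_2\le\Lambda(r\sqrt k+k),\qquad\Lambda=N^{O(1)}.
\]
Here we used $\|B\|_2^2\le k\|B\|$.

Let $\|A\|_2=1$ and $t\ge2\Lambda$, and suppose that $\pi=m\{x:f_A(x)\ge t\}>0$. Put $k=\max\{1,\lfloor\pi d\rfloor\}$. Draw $x_1,\dots,x_k$ independently from $m$ conditioned on $f_A\ge t$. If $k=1$ then $\|B\|=1$. Otherwise $\E B\preceq kI/(\pi d)\preceq I$, and the matrix Chernoff bound gives a sample with $\|B\|\le CN$. As $A$ is traceless,
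\[
kt\le\Tr A(d\,G^*BG-kI)\le\Lambda(r\sqrt k+k).
\]
Thus $k\le4\Lambda^2r^2/t^2$. It follows that $t\le2\Lambda r$ and $\pi\le8\Lambda^2r^2/(dt^2)$. Integrating this tail bound, for $A$ and for $-A$, proves (c).
\end{proof}

\subsection{Hard-instance Constructions}
\begin{proof}[Proof of Theorem~\ref{thm:lb}(a)]
W.h.p.\ $G$ is well conditioned, so $\sigma\succeq\frac\mu{4r}GG^*$. By Lemma~\ref{lem:fisher}(a), $x^*\sigma x\ge\mu/16d$ for all product unit vectors. Let $\Delta_A=GAG^*$, and let $V$ consist of the Hermitian $r\times r$ matrices with
\[
\Tr A=0\qquad\text{and}\qquad\cP_{<u}(GAG^*)=0.
\]
Then $\dim V\ge r^2-1-r^2/4\ge r^2/2$.

A Gaussian $A\sim N(0,\tau^2I_V)$ is the projection of a scaled GUE matrix. By Jensen's inequality, $\E\|A\|=O(\tau\sqrt r)$. With probability at least $0.9$ we therefore have both $\|A\|\le C\tau\sqrt r$ and $\|A\|_2^2\ge\tau^2r^2/4$. In that case
\[
\|\Delta_A\|_1\ge\tfrac14\|A\|_1\ge\frac{\|A\|_2^2}{4\|A\|}\ge\frac{\tau r^{3/2}}{16C}.
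\]
Take $\tau=16C\eps r^{-3/2}$ and $\mathcal K=\{A\in V:\|A\|\le C\tau\sqrt r\}$. For $\eps\le c\mu$, every $A\in\mathcal K$ has $\|A\|\le\mu/8r$. Hence $-\sigma/2\preceq\Delta_A\preceq\sigma/2$.

We have $\langle A,JA\rangle\le\frac{16}\mu\sum_xm_xf_A(x)^2$. For $A\in V$ we also have $f_A(x)=\langle A,d\,G^*\cP_{\ge u}(xx^*)G\rangle$. Lemma~\ref{lem:fisher} gives
\[
j_0\lesssim\frac{1+r^2/d}\mu,\qquad j_1\lesssim\frac{r^2b_{\ge u}}{\mu d}.
\]
Lemma~\ref{lem:frame} now yields the stated bound.

Finally let $r\le d^\gamma$. If $w(r)=\lceil N/2\rceil$, take $u=1$. Otherwise $\ell_{w(r)-1}<r^2$, and geometric growth of $\ell_v$ allows $u=w(r)-O_\gamma(1)$. In both cases $b_{\ge u}\lesssim b_{w(r)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}(b)]
We use the weight chosen in~\cite{ADLY26}. Let $u=\lceil9N/10\rceil$, let $V$ be the real span of the Pauli operators of weight $u$, and let $\Delta_A=A$. The second bound in (F4), with $\varsigma=\tau\sqrt{\ell_u/d}$ and $v=\tau$, gives $\E\|A\|=O(\tau\sqrt{\ell_u/d})$. As above, we can take $\tau=C\eps/\sqrt{\ell_ud}$ and $\mathcal K=\{\|A\|\le\mu/2d\}$.

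Now $\langle A,JA\rangle\le\frac{d^2}\mu\sum_xm_x(x^*Ax)^2$. From $(x^*Ax)^2\le x^*A^2x$ we get $j_0\le d/\mu$. From $\|\cP_u(xx^*)\|_2^2=b_u/d$ we get $j_1\le db_u/\mu$. Hence $\nS\ge c\mu3^u\sqrt{b_u}/\eps^2\gtrsim\mu\sqrt{10}^N/\eps^2$.
\end{proof}

\subsection{Induced States}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\sigma=\Psi\Psi^*/\|\Psi\|_2^2$, where $\Psi$ is a $d\times2^M$ Gaussian matrix with entries of variance $1/d$. W.h.p.\ $\|\Psi\|_2^2$ is within a factor $2$ of $2^M$. Conditioned on its spectrum, $\sigma$ is a typical state. The probability estimates above are uniform over spectra that meet their hypotheses.

Suppose $16N^3\le2^M\le d$, and put $r=2^M/16$. The first $r$ columns of $\Psi$ are well conditioned w.h.p., so $\lambda_r\ge1/(128r)$. Theorem~\ref{thm:lb}(a) therefore applies with $\mu=1/128$.

\emph{Case 1.} Use Theorem~\ref{thm:ub}(b) and Theorem~\ref{thm:lb}(a), noting that $\Gamma(2^M)\lesssim\Gamma(2^M/16)$. If $2^M<16N^3$, then $\Gamma(2^M)\lesssim1$ and the lower bound is trivial.

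\emph{Case 2.} Here $r=d^{1-o(1)}$. By~\eqref{eq:hoeff} we may take $u=(3/4-o(1))N$. Then $b_{\ge u}=(4\cdot3^{-3/4})^{N+o(N)}$, and the lower bound is $(2\cdot3^{3/8})^{N-o(N)}$.

For the upper bound, (F1) gives $d\Tr\sigma^2\le d\|\sigma\|=O(2^{N-M})=2^{o(N)}$. If $M<N$, apply Theorem~\ref{thm:ub}(c) with $\alpha=1/2$. If $M=N$, the eigenvalues of $d\sigma$ converge in distribution to the Marchenko--Pastur density $\frac1{2\pi}\sqrt{(4-x)/x}$ on $(0,4]$~\cite{AS17}. Its $\alpha$-quantile is $O(\alpha^2)$. So for fixed $\alpha$ the $\alpha d$ smallest eigenvalues of $\sigma$ sum to $O(\alpha^3)$ w.h.p. Theorem~\ref{thm:ub}(c) applies with $\alpha$ a small enough power of two, depending only on $\eps$.

\emph{Case 3.} Apply (F1) to a rescaling of $\Psi^*$, whose aspect ratio is at most $1/2$. Since $1-2^{-1/2}>1/4$, w.h.p.\ $\sigma\succeq I/32d$. Use Theorem~\ref{thm:ub}(a) and Theorem~\ref{thm:lb}(b).
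\end{proof}

\section*{Conclusion}
For induced states at fixed accuracy, the exponent of single-qubit certification is now known for every environment size, and non-adaptive Pauli measurements attain it. Several questions are left open.

\paragraph{Worst-case Targets.} Our upper bounds need random eigenvectors. Theorem~\ref{thm:lb} also bounds the worst case of each rank from below, but we do not determine that worst case.

\paragraph{General Spectra and High Accuracy.} We have not treated spectra with tails on many scales, or spectra with an exponentially small fraction of very small eigenvalues. The latter should interpolate between $3.02^N$ and $\sqrt{10}^N$. The dependence on $\eps$ in Theorem~\ref{thm:ub}(b) is shown to be tight only when its first term dominates.

\appendix
\section{Proof of the Uniform Witness Lemma}\label{app:wit}
\begin{proof}[Proof of Lemma~\ref{lem:wit}]
We first fix $A\in\cN_k$ and show that all the conclusions hold with $G_0=G$, with probability at least $1/2$. Each estimate below holds with probability at least $0.99$, by Markov's inequality where necessary. By unitary invariance, assume $A=\operatorname{diag}(a_1,\dots,a_k,0,\dots,0)$. Sums over $Q$ run over the Pauli operators of weight $w$.

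\paragraph{The bound~\eqref{eq:tangent}.} Let $\mathcal G$ be the $dr\times\ell$ matrix with columns $\operatorname{vec}(QG)$. Then
\[
\|\cP_w(BG^*)\|_2^2=\frac1d\sum_Q|\langle QG,B\rangle|^2\le\frac1d\|\mathcal G\|^2\|B\|_2^2.
\]
We have $\E\mathcal G^*\mathcal G=rI$ and $\E\mathcal G\mathcal G^*=(\ell/d)I$. By (F4), $\|\mathcal G\|^2\lesssim r+\ell/d$ w.h.p. This event does not involve $A$.

\paragraph{Property (i).} Since $T(I)=0$, the matrix $W=T(GAG^*)$ has mean zero. By (F5) it suffices to bound $T(GAG'^*)$. In terms of standard Gaussians, its $(\iota,\iota')$ entry is
\[
\frac1\ell\sum_Q\sum_{s,t,j,j'}Q_{\iota\iota'}Q_{ts}A_{jj'}\,g_{sj}\overline{g'_{tj'}}.
\]
Two of the four matrices in (F4) are $\frac1\ell\sum_QQ\otimes Q^T\otimes A$ and $\frac1\ell\sum_QQ\otimes Q\otimes A^T$. Both have norm at most $1$. The other two are $\frac1\ell\sum_QQ\otimes v_Q$ and $\frac1\ell\sum_QQ\otimes v_Q^T$, where $v_Q=\operatorname{vec}(Q^T)\otimes\operatorname{vec}(A)$. The vectors $v_Q$ are orthogonal, with squared length $d\|A\|_2^2\le dk$. So these two matrices have norm at most $\sqrt{kd/\ell}$. Thus $\E\|W\|\le CNK_k$.

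\paragraph{Property (ii).} Put $B_x=\cP_w(xx^*)$. Then $3^wx^*Wx=(d^2/b_w)\Tr(AG^*B_xG)$. This is a centered quadratic polynomial with variance
\[
\frac{d^4}{b_w^2}\cdot\frac{\|A\|_2^2\|B_x\|_2^2}{d^2}\le\frac{kd}{b_w}.
\]
Apply (F3) and a union bound over $\cX$.

\paragraph{Property (iii).} Let $g_1,\dots,g_r$ be the columns of $G$, and let $G_2$ consist of the last $r-k$. Let $E_1$ be the block $G_2^*WG_2$, padded with zeros. The matrix $W$ is traceless and independent of $G_2$. By (F5), conditionally on $W$,
\[
\E\|E_1\|\le2\,\E\|G_2^*WG_2'\|\le C\sqrt{r/d}\,\|W\|,
\]
because $G_2^*W$ has at most $r$ rows.

The matrix $E_2=G^*WG-A-E_1$ has at most $2kr$ nonzero entries. It suffices to show that each has second moment $O(k/\ell+1/d)=O(K_k^2/d)$. Put $\xi^j_Q=g_j^*Qg_j$, so that
\[
(G^*WG)_{ii'}=\sum_ja_j\,\frac d\ell\sum_Q\xi^j_Q\;g_i^*Qg_{i'}.
\]
For $g$ distributed as a column, Wick's formula reads $\E\prod_{p=1}^mg^*C_pg=d^{-m}\sum_{\pi\in S_m}\Tr_\pi(C_1,\dots,C_m)$. Here $\Tr_\pi$ is the product of traces along the cycles of $\pi$. There are three kinds of terms.
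\begin{itemize}
\item The terms with $j\notin\{i,i'\}$ are centered and uncorrelated. Since $\E\xi^j_Q\xi^j_{Q'}=\delta_{QQ'}/d$, their sum has second moment at most $k/\ell$.
\item If $j=i\ne i'$, the term has second moment at most $\frac d{\ell^2}\sum_{Q,Q'}\E[\xi^i_Q\xi^i_{Q'}\,g_i^*QQ'g_i]$. Each expectation has modulus at most $\delta_{QQ'}/d+2/d^2$. The total is at most $1/\ell+2/d$. The case $j=i'\ne i$ is symmetric.
\item If $j=i=i'$, the term is $a_i\frac d\ell\sum_Q(\xi^i_Q)^2$, which has mean $a_i$. The covariance of $(\xi^i_Q)^2$ and $(\xi^i_{Q'})^2$ is at most $2\delta_{QQ'}/d^2+6/d^3$. The variance is therefore at most $2/\ell+6/d$.
\end{itemize}
This proves the bound on $\|E_2\|_2$. The bound on $\|E_2\|$ follows from (i) and the triangle inequality.

\paragraph{Uniformity.} For each $A\in\cN_k$, the matrices with all these properties form a set of probability at least $1/2$. By (F2), $G$ lies within distance $N\sqrt{kr/d}$ of some $G_0$ in this set, except with probability $e^{-N^2kr}$. Take a union bound over $k$ and $A$.

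Properties (i) and (ii) concern only $W=T(G_0AG_0^*)$, so they hold. For (iii), write
\[
G^*WG-G_0^*WG_0=(G-G_0)^*WG+G_0^*W(G-G_0).
\]
This difference has operator norm at most $18\|W\|$ and Hilbert--Schmidt norm at most $6\|W\|N\sqrt{kr/d}$. Add it to $E_2$.
\end{proof}

\section{Ranks Below $\sqrt d$}\label{app:low}
We prove Theorem~\ref{thm:ub}(b) for $r\le\sqrt d/N^{C_1}$. Fix $w=\lceil N/2\rceil$. Then $b_w\gtrsim d$ and $\ell/d\gtrsim3^{N/2}\ge d^{0.79}$. In particular $rd\le\ell$ and $K_r\le2$. The idea is to replace the $b_w$ parities by the $r^2$ coordinates of $G^*T(\Delta)G$.

\paragraph{A linear witness.} Write $\Delta=GXG^*+L$ as before, and let $\eta=\eta(\rho)$. Choose $A\in\cN_r$ closest to the sign of $X$. Take $G_0$ and $W$ from Lemma~\ref{lem:wit}, and put $H=G-G_0$ and $W'=T(GAG^*)$. Then
\[
W'-W=T(HAG^*)+T(HAG_0^*)^*,
\]
so~\eqref{eq:tangent} gives $\|W'-W\|_2\lesssim d\|H\|_2/\sqrt\ell$. Since $W'-W$ is in the range of $\cP_w$, the adjoint form of~\eqref{eq:tangent} gives $\|(W'-W)G\|_2\lesssim\|H\|_2\lesssim r/\sqrt d$. Together with (i) and (iii), and for $C_1$ large enough, this shows
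\[
\|W'\|\lesssim1+r\sqrt{d/\ell},\qquad\|W'\Pi\|\lesssim1,\qquad\|G^*W'G-A\|\le\tfrac14 .
\]
Consequently $\Tr(G^*W'GX)\ge\|X\|_1/2$ and $|\Tr W'L|\le2\|W'\Pi\|\sqrt\eta+\|W'\|\eta$. Also $\Tr W'\Delta=\Tr(AG^*T(\Delta)G)$ and $\|A\|_2\le\sqrt r$. Hence
\begin{equation}\label{eq:low}
\|\Delta\|_1\lesssim\sqrt r\,\|G^*T(\Delta)G\|_2+\sqrt\eta+\eta\,r\sqrt{d/\ell}.
\end{equation}
Lemma~\ref{lem:leak} detects the cases in which one of the last two terms is $\gtrsim\eps$. It uses $\tO(r^a\eps^{-4}+r^{a+2}(d/\ell)\eps^{-2})$ copies. This is within the claimed bound, because $r^a\le d^{0.67}\le\ell/d$. It remains to detect $\|G^*T(\Delta)G\|_2^2\gtrsim\eps^2/r$.

\paragraph{The statistic.} Measure each copy in an independent random Pauli basis. The outcome $x\in\cX$ has probability $3^{-N}x^*\rho x$. Put
\[
Y(x)=(d^2/b_w)\,G^*B_xG,\qquad B_x=\cP_w(xx^*),
\]
so that $\E Y=G^*T(\rho)G$. We show that w.h.p., for every $\rho$ and independent outcomes $x,y$,
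\begin{equation}\label{eq:kernel}
\E\langle Y(x),Y(y)\rangle^2\lesssim r^2 .
\end{equation}
Then~\eqref{eq:Z}, with $y_0=G^*T(\sigma)G$, completes the test using $\tO(r\cdot r/\eps^2)$ copies.

Fix $x,y$. Wick's formula gives $\E(GG^*)^{\otimes4}=d^{-4}\sum_{\pi\in S_4}r^{\#\pi}V_\pi$, where $\#\pi$ counts cycles and $V_\pi$ permutes the tensor factors. Use this to compute $\E_G\langle Y(x),Y(y)\rangle^2$. The matrices $B_x,B_y$ are traceless, with Hilbert--Schmidt norm at most $1$. Up to a common factor $(d/b_w)^4\lesssim1$, the identity contributes $r^4(\Tr B_xB_y)^2$, each transposition at most $r^3\|B_xB_y\|_2^2$, and every other permutation at most $r^2$. By (F3) and a union bound, w.h.p.\ all $x,y\in\cX$ satisfy
\begin{equation}\label{eq:point}
\langle Y(x),Y(y)\rangle^2\lesssim r^4(\Tr B_xB_y)^2+r^3\|B_xB_y\|_2^2+r^2 .
\end{equation}

Write $xx^*=\bigotimes_i(I+x_i)/2$, where the $x_i$ are signed Pauli matrices. Put $x_z=\bigotimes_i(I+zx_i)/2$. Then $B_x$ is the average of $z^{-w}x_z$ over $|z|=1$, and $x_z^*x_z=x_zx_z^*=x_{\operatorname{Re}z}$. Let $c_i=\frac12\Tr x_iy_i\in\{0,\pm1\}$. For fixed $x$ and any function $\varphi\ge0$, the expectation $\E_y\prod_i\varphi(c_i)$ is the trace of $\rho$ against a tensor product of positive operators. Bounding their norms gives
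\[
\E_y\prod_i\varphi(c_i)\le\Big(\frac{\max\{\varphi(1),\varphi(-1)\}+2\varphi(0)}3\Big)^N.
\]
By convexity, $(\Tr B_xB_y)^2$ is at most an average of such products with $\varphi(c)=|1+zc|^2/4$. Likewise $\|B_xB_y\|_2^2$ is at most an average of such products with $\varphi(c)=(1+tc)/2$ and $t\in[-1,1]$. Therefore
\[
\E_y(\Tr B_xB_y)^2\le2^{-N},\qquad\E_y\|B_xB_y\|_2^2\le(2/3)^N.
\]
Since $r\le\sqrt d\le(3/2)^N$, substituting into~\eqref{eq:point} proves~\eqref{eq:kernel}.\hfill$\square$

\begin{thebibliography}{BLNvH24}
\small
\bibitem[ACLST22]{ACLST22} J.~Acharya, C.~Canonne, Y.~Liu, Z.~Sun, H.~Tyagi. Interactive inference under information constraints. \emph{IEEE Trans. Inf. Theory} 68, 2022.
\bibitem[ADLY25]{ADLY25} J.~Acharya, A.~Dharmavarapu, Y.~Liu, N.~Yu. Pauli measurements are near-optimal for single-qubit tomography. arXiv:2507.22001.
\bibitem[ADLY26]{ADLY26} J.~Acharya, A.~Dharmavarapu, Y.~Liu, N.~Yu. Near-optimal mixedness testing with Pauli measurements. arXiv:2608.18839.
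\bibitem[AS17]{AS17} G.~Aubrun, S.~Szarek. \emph{Alice and Bob Meet Banach}. AMS, 2017.
\bibitem[BBvH23]{BBvH23} A.~Bandeira, M.~Boedihardjo, R.~van Handel. Matrix concentration inequalities and free probability. \emph{Invent. Math.} 234, 2023.
\bibitem[BL76]{BL76} H.~Brascamp, E.~Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.} 22, 1976.
\bibitem[BLNvH24]{BLNvH24} A.~Bandeira, K.~Lucca, P.~Nizi\'c-Nikolac, R.~van Handel. Matrix chaos inequalities and chaos of combinatorial type. arXiv:2412.18468.
\bibitem[BOW19]{BOW19} C.~B\u{a}descu, R.~O'Donnell, J.~Wright. Quantum state certification. STOC 2019.
\bibitem[CB26]{CB26} Y.~Cao, G.~Bai. Sharp transitions of copy complexity in local certification of typical pure states. arXiv:2611.34742.
\bibitem[CHLL22]{CHLL22} S.~Chen, B.~Huang, J.~Li, A.~Liu. Tight bounds for quantum state certification with incoherent measurements. FOCS 2022.
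\bibitem[CLO22]{CLO22} S.~Chen, J.~Li, R.~O'Donnell. Toward instance-optimal state certification with incoherent measurements. COLT 2022.
\bibitem[CLS26]{CLS26} A.~Coladangelo, J.~Li, J.~Slote. Robust quantum state certification and uncertainty principles for total influence. arXiv:2607.27184.
\bibitem[CLSW26]{CLSW26} A.~Coladangelo, J.~Li, J.~Slote, E.~Wu. The power of two bases: Robust and copy-optimal certification of nearly all quantum states with few-qubit measurements. STOC 2026.
\bibitem[CZZMZ24]{CZZMZ24} J.~Chen, P.~Zeng, Q.~Zhao, X.~Ma, Y.~Zhou. Quantum subspace verification for error correction codes. arXiv:2410.12551.
\bibitem[GHO25]{GHO25} M.~Gupta, W.~He, R.~O'Donnell. Few single-qubit measurements suffice to certify any quantum state. arXiv:2506.11355; STOC 2026.
\bibitem[Gro11]{Gro11} D.~Gross. Recovering low-rank matrices from few coefficients in any basis. \emph{IEEE Trans. Inf. Theory} 57, 2011.
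\bibitem[HKP20]{HKP20} H.-Y.~Huang, R.~Kueng, J.~Preskill. Predicting many properties of a quantum system from very few measurements. \emph{Nature Physics} 16, 2020.
\bibitem[HPS24]{HPS24} H.-Y.~Huang, J.~Preskill, M.~Soleimanifar. Certifying almost all quantum states with few single-qubit measurements. FOCS 2024.
\bibitem[Jan97]{Jan97} S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem[Lev85]{Lev85} L.~Levin. One-way functions and pseudorandom generators. STOC 1985.
\bibitem[LW02]{LW02} N.~Linden, W.~Wootters. The parts determine the whole in a generic pure quantum state. \emph{Phys. Rev. Lett.} 89, 2002.
\bibitem[OW25]{OW25} R.~O'Donnell, C.~Wadhwa. Instance-optimal quantum state certification with entangled measurements. arXiv:2507.06010.
\bibitem[QQCCC26]{QQCCC26} X.~Qiu, M.~Qin, C.~Cheng, L.~Chen, D.~Chu. Rank and range criteria for mixed-state determination from local marginals. arXiv:2608.24061.
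\bibitem[SL97]{SL97} P.~Shor, R.~Laflamme. Quantum analog of the MacWilliams identities for classical coding theory. \emph{Phys. Rev. Lett.} 78, 1997.
\bibitem[Tro15]{Tro15} J.~Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.} 8, 2015.
\bibitem[ZS01]{ZS01} K.~\.Zyczkowski, H.-J.~Sommers. Induced measures in the space of mixed quantum states. \emph{J. Phys. A} 34, 2001.
\end{thebibliography}
\end{document}
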